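# Computational oracle inequalities at the price of inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted model selection framework of Agarwal, Bartlett and Duchi, a class that costs $c$ per example is fitted to $T/c$ examples. The benchmark is an oracle that spends the whole budget $T$ in this way on the best class. We ask whether every example must be bought at this price, and show that in classification it need not be. For a hierarchy of finite classes and an arbitrary distribution, we give a procedure that competes with each classifier $f$, with leading constant one, as though it had $T/(\kappa(f)+cR(f))$ examples. Here $R(f)$ is the risk of $f$ and $\kappa(f)$ is its average running time, and neither is known to the procedure. An unconditional lower bound matches the guarantee up to logarithmic factors. In particular, if the best of $K$ unit-cost classifiers has risk $\nu$, then $\widetilde\Theta\big(K(1+\nu/\epsilon)^2+(\nu+\epsilon)/\epsilon^2\big)$ evaluations are necessary and sufficient for excess risk $\epsilon$. Any rule that selects one of the classifiers needs order $K(\nu+\epsilon)/\epsilon^2$.

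## 1 Introduction

In classification, a learner observes independent pairs $(x,y)$ from an unknown distribution $P$ and looks for a classifier with small risk $R(f)=P(f(x)\neq y)$. Given $n$ examples and a finite class $\mathcal F$ with $d=\log|\mathcal F|$, empirical risk minimization competes with each $f\in\mathcal F$ up to an error of order

$$
\sqrt{\frac{R(f)\,d}{n}}+\frac dn. \tag{1}
$$

Agarwal, Bartlett and Duchi [1] study model selection when the scarce resource is computation. They convert a budget $T$ into a sample size $n_i(T)$ for each class $\mathcal F_i$. In their examples $n_i(T)=T/c_i$, where $c_i$ is the cost of training on one example. For nested classes, they come within logarithmic factors of an oracle that gives the entire budget to the best class. For $K$ unrelated classes, they obtain a remainder of order $\sqrt{\sum_i c_i/T}$, up to complexity and logarithmic factors. A reduction to multi-armed bandits shows that the resulting factor $\sqrt K$ is necessary in the worst case.

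This accounting gives a class a single price, but a class has two. Training on an example concerns all members of the class, whereas checking a prediction involves only one. That member may also be fast on most inputs, as when a cascade consults a simple model before a complex one. We therefore ask: *how much of the data must be processed at the price of training, and how much can be processed at the price of inference?*

We answer this question up to logarithmic factors. Once $T$ exceeds $cd$ by a logarithmic factor, the sample size in (1) can be taken to be

$$
n=\frac{T}{\kappa(f)+c\,R(f)} \qquad\text{instead of}\qquad n=\frac Tc, \tag{2}
$$

where $\kappa(f)$ is the average running time of $f$. In effect, the learner pays for training only as often as the best classifier is wrong. We prove an oracle inequality of this form for a whole hierarchy, and show that each of its terms is necessary. The single-class oracle of [1] can thus be beaten by a factor $\min\{c/\kappa(f),1/R(f)\}$ in the budget, up to logarithms.

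Concentrating work on mistakes is an old idea. It drives boosting by filtering [9], Clarkson's algorithm [8] and the deterministic weighted majority algorithm [13]. These methods require perfect labels or lose a constant factor in front of $R(f)$. Randomized weighted majority [13] has leading constant one, but it processes every example in full. Prediction with limited advice [3, 18] restricts the number of experts consulted. Its bounds for $K$ experts scale as $\sqrt{K/T}$, and bandit methods for small losses [2] improve this to $\sqrt{\nu K/T}+K/T$ up to logarithms. Saad and Blanchard [17] obtain $\widetilde O(K/T)$ for strongly convex losses, a condition that fails here. In all these bounds the number of experts multiplies the entire sample complexity.

The closest results of a different kind come from interactive learning. The quantity $\nu^2/\epsilon^2$ is a lower bound on label complexity [10], and Balcan and Hanneke [5] attain $\widetilde O(d\nu^2/\epsilon^2)$ with class-conditional queries. Castro, Hellström and van Erven [6] show that exponential weights can skip labels without increasing its worst-case regret. In those settings, inspecting inputs and evaluating hypotheses are free, and these are the costs we must control. Early termination on easy inputs appears in [16, 19], without oracle inequalities of the present kind. To our knowledge the rate given by (2) is new, even for a list of unit-cost classifiers.

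Section 2 gives the algorithm and its oracle inequality, and Section 3 gives the lower bounds. Section 4 discusses limitations. Supporting proofs are in the appendices.

## 2 Model selection at the price of inference

### 2.1 Assumptions

Let $\mathcal F_1\subsetneq\mathcal F_2\subsetneq\cdots$ be a finite or infinite hierarchy of finite classes, with $d_i=\log|\mathcal F_i|$ and known costs $1\le c_1\le c_2\le\cdots$. A single class is a special case. The label set is arbitrary, and we make no statistical assumption on $P$.

Each classifier is a deterministic program that halts on $x$ after $\operatorname{time}(f,x)$ steps. We write

$$
\kappa(f)=\mathbb E[\operatorname{time}(f,x)].
$$

**Assumption A.** For $f\in\mathcal F_i$, we have $1\le\operatorname{time}(f,x)\le c_i$. Obtaining a new example and its label costs $O(1)$. The learner can maintain a probability vector $q$ on $\mathcal F_i$, initialized to uniform at cost $O(c_i(1+d_i))$, with the following operations.

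(a) *Evaluation.* Draw $f\sim q$ and run it on $x$ for at most $u$ steps. This costs $O(\min\{u,\operatorname{time}(f,x)\})$.

(b) *Full pass.* Given $(x,y)$ and $u$, compute the $q$-mass of the members that do not output $y$ within $u$ steps. Then multiply their weights by a chosen common factor and renormalize. This costs $O(c_i)$.

A full pass is one step of exponential weights. It plays the role of training on one example in [1]. Real arithmetic and random variates have unit cost.

### 2.2 Three examples

**Example 1 (A list of programs).** Suppose the class lists $K$ programs with worst-case running times $u_1,\dots,u_K$. A full pass runs all of them and rebuilds an alias table for sampling. Assumption A holds with $c=\sum_j u_j$ and $d=\log K$.

**Example 2 (Routing to experts).** A fixed preprocessing step takes $O(\kappa)$ time and assigns each input to one of $D$ cells. A classifier chooses one of $K\ge2$ constant-time experts for each cell. We pad the programs to have equal running times. The class has $K^D$ members, but its weights factor over cells, and each operation concerns only the current cell. Thus $d=D\log K$, $c=O(K+\kappa)$ and $\kappa(f)=O(\kappa)$.

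**Example 3 (Costly features).** Suppose that only reading features is charged, as in [7]. Any finite class of rules on the first $p_i$ features satisfies Assumption A with $c_i=p_i$. Then $\kappa(f)$ is the average number of features that $f$ reads. This can be far below $p_i$ for sparse classifiers, decision trees and cascades. In this example our bounds concern feature reads, while in the first two they concern total running time.

### 2.3 The screening algorithm

Fix a budget $T\ge2$ and a confidence parameter $m\ge1$. Set

$$
s=\lceil\log_2T\rceil+1,\qquad k=\lceil18\log T\rceil,\qquad L=20(k+1)s,\qquad m'=m+\log(3s^2).
$$

The algorithm has three ingredients. The first is a vote that disregards small minorities. For weights $q$, let $q_x(z)$ be the mass of the members predicting $z$ at $x$. The randomized classifier $\operatorname{vote}_\beta(q)$ predicts $z$ with probability proportional to $(q_x(z)-\beta)_+$. It predicts arbitrarily if all these numbers vanish. An example on which at most a $\beta$-fraction of the weight is wrong is classified correctly, so we can afford to ignore it.

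The second ingredient is a cheap way to find the other examples. Testing every example directly would take about $1/\beta$ evaluations, which is too many. We first evaluate one random member, the *scout*, and test only if it fails. If a fraction $p$ of the weight fails, the test is started with probability $p$ and finds $k$ failures after about $k/p$ draws. The expected work is therefore $O(k)$ evaluations, whatever $p$ and $\beta$ may be.

The third ingredient treats slowness as an occasional error, through a random deadline. Say that $f$ *fails at level $j$* on $(x,y)$ if it does not output $y$ within $2^j$ steps. Testing at successive levels prevents a small minority of slow members from consuming the budget.

To keep accounts, we charge $1$ for an example, $\min\{u,\operatorname{time}(f,x)\}$ for an evaluation, and $c$ for a full pass. Apart from initialization, the actual cost is at most a constant times the charge.

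> **Algorithm 1: Screened exponential weights**
>
> **Input:** a class $\mathcal F$ with parameters $(c,d)$, a budget $B\le T$, and $\beta\in\{2^{-4},2^{-5},\dots\}$.
>
> Set $\lambda=16L(d+m')/(\beta B)$ and $J=\lceil\log_2c\rceil$. The input is *admissible* if $\lambda c\le\beta$. Let $q_1$ be uniform.
>
> Perform rounds $t=1,2,\dots$, stopping after the first round at which the total charge reaches $B$.
>
> 1. Draw an example $(x,y)$ and a scout $g\sim q_t$. Independently draw $\tau\in\{0,\dots,J\}$ with $\mathbb P(\tau=j)=\lambda2^j$ for $j<J$. Set $Z_t=0$ and $q_{t+1}=q_t$.
> 2. For $j=0,\dots,\tau$:
>    - Run $g$ for at most $2^j$ steps. If it outputs $y$, end the round.
>    - Draw independent members from $q_t$ and run each for at most $2^j$ steps, until $k$ have failed at level $j$ or $2k/\beta$ have been drawn. If fewer than $k$ have failed, end the round.
> 3. Make a full pass. Let $p$ be the mass that fails at level $\tau$. Obtain $q_{t+1}$ by multiplying the failing weights by $p/(p+\beta)$ and renormalizing. Set $Z_t=p/(p+\beta)$.
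>
> **Output:** with $N$ the number of rounds, the classifier that draws $t$ uniformly from $\{1,\dots,N\}$ and applies $\operatorname{vote}_\beta(q_t)$, together with the number
>
> $$U=\frac1{1-6\beta}\left[\frac1N\left(\sum_{t=1}^NZ_t-\frac{d+m'}\beta\right)+2\lambda\right].$$

The output classifier is specified by the record of the full passes. The factor $p/(p+\beta)$ is a form of implicit exploration [12, 15]. Doubling time limits is standard in algorithm configuration [11], and putting a price $\lambda$ on a resource is standard in bandits with knapsacks [4].

The number $U$ will be an upper confidence bound on the risk. We can therefore choose between runs without validation data, using the coarse-grid idea of [1].

> **Algorithm 2: Selection over the hierarchy**
>
> For $a=0,\dots,s-1$, take the largest class satisfying $c_i(d_i+m')\le2^a$, if there is one. Run Algorithm 1 with $B=T/s^2$ on every admissible combination of such a class and a value $\beta\in\{2^{-4},\dots,2^{-s}\}$. Return the classifier $\widehat f$ with the smallest $U$. If there is no admissible run, return any classifier.

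### 2.4 Main result and consequences

Define the complexity per unit of budget by

$$
\Gamma_i=\frac{32Ls^2(d_i+m')}{T}=O\left(\frac{(d_i+m+\log s)\log^4T}{T}\right).
$$

Throughout, $C$ denotes a universal constant.

**Theorem 1.** *Under Assumption A, Algorithm 2 has cost $O(T)$. For every distribution $P$, with probability at least $1-e^{-m}$,*

$$
R(\widehat f)\le\min_{i:\,c_i\Gamma_i\le2^{-9}}\ \min_{f\in\mathcal F_i}
\left\{R(f)+C\left(R(f)\sqrt{c_i\Gamma_i}+\sqrt{R(f)\kappa(f)\Gamma_i}+\kappa(f)\Gamma_i\right)\right\}. \tag{3}
$$

**Remarks.**

(a) Since $c_i\Gamma_i\le1$, the remainder in (3) is, up to logarithms, the error (1) at the sample size (2). The training cost affects only the *relative* error. If some $f\in\mathcal F_i$ has zero risk, then $c_i$ disappears from the rate and only determines when the class becomes affordable.

(b) An oracle that trains on $T/c_i$ examples has a remainder of order $\sqrt{R(f)d_ic_i/T}+d_ic_i/T$. Theorem 2 shows that this is a real limitation of the oracle, and not only of its analysis.

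(c) The bound depends on the average running time of the comparator alone. Other members of the class may be slow on every input.

We next consider unrelated models, as in Section 4 of [1]. The notation $\widetilde O$ hides factors polynomial in $m$ and in the logarithms of $T$ and $K$.

**Corollary 1.** *Each of the following holds at cost $O(T)$, with probability at least $1-e^{-m}$.*

*(a) Given $K$ constant-time classifiers whose smallest risk is $\nu$, and $T$ exceeding $K$ by a sufficient logarithmic factor, one can attain*

$$
R(\widehat f)\le\nu+\widetilde O\left(\nu\sqrt{\frac KT}+\sqrt{\frac\nu T}+\frac1T\right).
$$

*(b) Let $K$ unrelated classes satisfy Assumption A, with costs $c_i$ and log-cardinalities at most $d$, where $d\ge1$. If $T$ exceeds $d\sum_ic_i$ by a sufficient logarithmic factor, one can attain*

$$
R(\widehat f)\le\min_{f\in\bigcup_i\mathcal F_i}\left\{R(f)+\widetilde O\left(R(f)\sqrt{\frac{d\sum_ic_i}T}+\sqrt{\frac{R(f)d\kappa(f)}T}+\frac{d\kappa(f)}T\right)\right\}.
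$$

For instance, when $\nu=1/K$, part (a) attains risk $1.01\nu$ with $\widetilde O(K)$ evaluations. Selecting a classifier with this risk requires order $K^2$ evaluations (Proposition 2). When $\nu$ is constant, part (a) agrees with the $\sqrt{K/T}$ rate of [1].

### 2.5 Proofs

We first analyze one admissible run of Algorithm 1. Define

$$
S(q)=\mathbb E\big[(1-q_x(y)-\beta)_+\big].
$$

Let $W_t$ be the charge in round $t$, and let $\mathbb E_t$ denote expectation conditional on earlier rounds. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For every $q$, we have $R(\operatorname{vote}_\beta(q))\le S(q)/(1-2\beta)$.*

**Lemma 2.** *In every round, $W_t\le\overline W:=Lc/\beta$, and*

$$
\mathbb E_tZ_t\ \ge\ (1-3\beta)S(q_t)+\frac\lambda L\,\mathbb E_tW_t-2\lambda. \tag{4}
$$

Thus the progress $Z_t$ pays for both error and computation. Because the run continues until its budget is spent, the computation term in (4) will cancel the complexity term in the regret of exponential weights.

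**Proposition 1.** *An admissible run has total charge at most $2B$. With probability at least $1-2e^{-m'}$, its output has risk at most $U$. For each fixed $f\in\mathcal F$, with probability at least $1-e^{-m'}$,*

$$
U\le(1+12\beta)\big(R(f)+4\lambda\kappa(f)\big). \tag{5}
$$

*Proof.* We use Ville's inequality in the following form. Suppose $Y_t$ is adapted, $V_t$ is predictable, and $\mathbb E_te^{Y_t}\le e^{V_t}$. Then, with probability at least $1-e^{-m'}$,

$$
\sum_{t\le n}Y_t\le\sum_{t\le n}V_t+m'\qquad\text{for all }n. \tag{6}
$$

In particular, (6) holds at $n=N$. All sums below run over $t\le N$.

Admissibility gives $B\ge16L(d+m')c/\beta^2\ge16m'\overline W$. Hence the total charge is at most $B+\overline W\le2B$.

*The risk is at most $U$.* Convexity of the exponential gives

$$
\mathbb E_te^{W_t/\overline W}\le e^{2\mathbb E_tW_t/\overline W},
\qquad
\mathbb E_te^{-\beta Z_t}\le e^{-\beta(1-\beta)\mathbb E_tZ_t}.
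$$

Apply (6) to both inequalities and use $\sum W_t\ge B$. With probability at least $1-2e^{-m'}$,

$$
\sum\mathbb E_tW_t\ge\frac{B-m'\overline W}2\ge\frac B4,
\qquad
(1-\beta)\sum\mathbb E_tZ_t\le\sum Z_t+\frac{m'}\beta.
$$

Combining these bounds with (4) yields

$$
\sum Z_t+\frac{m'}\beta\ge(1-4\beta)\sum S(q_t)+\frac{\lambda B}{8L}-2\lambda N.
$$

Since $\lambda B/(8L)=2(d+m')/\beta$, it follows that

$$
(1-4\beta)\sum S(q_t)\le\sum Z_t-\frac{d+m'}\beta+2\lambda N.
$$

By Lemma 1 and $(1-4\beta)(1-2\beta)\ge1-6\beta$, the output has risk at most $U$.

*The bound on $U$.* Before normalization, a full pass multiplies the total weight by

$$
1-p+\frac{p^2}{p+\beta}=1-\beta Z_t\le e^{-\beta Z_t}.
$$

Let $X_t=\log(1+\beta/p)$ if round $t$ makes a full pass on which $f$ fails, and let $X_t=0$ otherwise. The weight of $f$ is multiplied by $e^{-X_t}$ before normalization. Since $q_1(f)=e^{-d}$ and $q_{N+1}(f)\le1$,

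$$
\beta\sum Z_t\le d+\sum X_t. \tag{7}
$$

Given the example and $\tau$, a full pass requires the scout to fail at level $\tau$. It therefore has probability at most the failing mass $p$, and

$$
\mathbb E_te^{X_t}\le1+\beta\,\mathbb P(f\text{ fails at level }\tau).
$$

Every member halts by level $J$. Consequently,

$$
\mathbb P(f\text{ fails at level }\tau)
\le R(f)+\lambda\,\mathbb E\sum_{j<J}2^j\mathbf 1\{\operatorname{time}(f,x)>2^j\}
\le R(f)+2\lambda\kappa(f).
$$

By (6) and (7), with probability at least $1-e^{-m'}$,

$$
\sum Z_t-\frac{d+m'}\beta\le N\big(R(f)+2\lambda\kappa(f)\big).
$$

Now (5) follows from $\kappa(f)\ge1$ and $(1-6\beta)^{-1}\le1+12\beta$. ∎

**Proof of Theorem 1.** There are at most $s^2$ runs. Each costs $O(B)$, including initialization, so the total cost is $O(T)$.

If no class satisfies $c_i\Gamma_i\le2^{-9}$, there is nothing more to prove. Otherwise, fix a pair $(i,f)$ attaining the minimum in (3). This pair depends only on $P$. Write $R=R(f)$ and $\kappa=\kappa(f)$.

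Since $c_i(d_i+m')\le T$, the grid contains an index $j\ge i$ with $c_j(d_j+m')\le2c_i(d_i+m')$. Both factors are nondecreasing in the index, so $c_j\le2c_i$ and $d_j+m'\le2(d_i+m')$. A run on $\mathcal F_j$ thus has $\lambda\le\Gamma_i/\beta$, and it is admissible whenever $\beta^2\ge2c_i\Gamma_i$.

Let $\beta$ be the smallest integer power of two that is at least

$$
\max\left\{\sqrt{2c_i\Gamma_i},\ \min\left\{\tfrac1{16},\sqrt{\kappa\Gamma_i/R}\right\}\right\},
$$

where division by zero gives $+\infty$. Then $T^{-1/2}\le\beta\le1/16$, so Algorithm 2 performs this run. By (5), its value of $U$ satisfies

$$
U\le R+12\beta R+\frac{7\kappa\Gamma_i}\beta
\le R+34R\sqrt{c_i\Gamma_i}+31\sqrt{R\kappa\Gamma_i}+112\kappa\Gamma_i.
$$

Except with probability $(2s^2+1)e^{-m'}\le e^{-m}$, this bound holds and every run has risk at most its own $U$. Choosing the smallest $U$ proves (3). ∎

**Proof of Corollary 1.** Part (a) is Theorem 1 applied to Example 1. For part (b), take the disjoint union of the classes and keep track of the total weight of each. An evaluation first draws a class from an alias table. A full pass adds the weighted failing masses of all the classes and then applies the same factor in each. The union satisfies Assumption A with cost $\sum_ic_i$ and log-cardinality at most $d+\log K$, so Theorem 1 applies. ∎

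## 3 Lower bounds for arbitrary algorithms

### 3.1 Problem setting

We now charge only for access to data. An example consists of a label and several words, and reading any one of them costs one unit. The algorithm may read words adaptively, return to old examples and perform unlimited computation. It may output any classifier, including a randomized one. Lower bounds in this model also bound running time, without complexity-theoretic assumptions. We write $R^*=\min_{f\in\mathcal F}R(f)$.

### 3.2 Main results and consequences

**Theorem 2.** *Let $D,\kappa\ge1$ and $K\ge2$ be integers. There is a class as in Example 2, with $d=D\log K$, running times $O(\kappa)$ and $c=O(K+\kappa)$, that has the following property. Consider any algorithm that reads at most $T$ words from at most $n$ examples, and put $\bar n=\min\{n,T/\kappa\}$.*

*(a) If $T\ge DK$ and $\bar n\ge D$, then for every $\nu\in[0,1/2]$,*

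$$
\sup_{P:\,R^*\le\nu}\big(\mathbb ER(\widehat f)-R^*\big)\ge\frac1C\left(\nu\sqrt{\frac{DK}T}+\sqrt{\frac{\nu D}{\bar n}}+\frac D{\bar n}\right).
$$

*(b) If $T\le DK/2000$, then $\mathbb ER(\widehat f)\ge1/15$ for some $P$ with $R^*=0$.*

Take $K\ge\kappa$, so that $c$ is of order $K$. With no restriction on $n$, part (a) matches all three terms of (3) up to logarithmic factors. Part (b) shows that the condition $c_i\Gamma_i\le2^{-9}$ is also necessary up to such factors. Taking $n=T/c$ in part (a) gives the limitation of the single-class oracle stated in Remark (b). Taking $D=\kappa=1$ shows that Corollary 1(a) is optimal up to logarithms.

The use of a vote is essential. The next statement is the classical lower bound for choosing a near-best arm [14], specialized to small losses. We include a proof in Appendix B.

**Proposition 2.** *Let $x\in\{\pm1\}^K$ and $f_i(x)=x_i$, with $K\ge2$. Suppose an algorithm reads at most $T$ words, where $T\ge K$, and outputs one of the $f_i$, possibly at random. Then for $\nu\in[0,1/4]$,*

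$$
\sup_{P:\,R^*\le\nu}\big(\mathbb ER(\widehat f)-R^*\big)\ge\frac1C\left(\sqrt{\frac{\nu K}T}+\frac KT\right).
$$

### 3.3 Proof of Theorem 2

*Construction.* An input has four independent parts:

- a uniform cell $u\in\{1,\dots,D\}$;
- a uniform vector $v\in\{\pm1\}^K$;
- a uniform vector in $\{\pm1\}^\kappa$, whose product we call $e$;
- a vector in $\{\pm1\}^\kappa$ that is uniform given its product $b$, where $\mathbb P(b=-1)=\mu$.

The cell and each sign occupy separate words. Call the $2\kappa$ signs in the last two parts *shares*, and call the example *hard* if $b=-1$. For $a\in\{1,\dots,K\}^D$, define

$$
f_a(x)=\begin{cases}e,&b=1,\\ e\,v_{a_u},&b=-1.\end{cases}
$$

These classifiers form a class as in Example 2.

Under $P_a$, the label equals $f_a(x)$ when $b=1$. On hard examples it equals $f_a(x)\xi$, where $\xi$ is an independent sign with mean $\gamma\in(0,1]$. Then $R^*=\mu(1-\gamma)/2$, and every classifier $f$ satisfies

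$$
R(f)-R^*\ge\frac{\mu\gamma}D\sum_{u=1}^D\Delta_{u,a_u}(f),
\qquad
\Delta_{u,i}(f)=P\big(f(x)\ne ev_i\mid\text{cell }u,\ \text{hard}\big). \tag{8}
$$

The functions $ev_1,\dots,ev_K$ are orthonormal under this conditional law. Bessel's inequality and the Cauchy–Schwarz inequality give

$$
\frac1K\sum_{i=1}^K\Delta_{u,i}(f)\ge\frac{1-K^{-1/2}}2>0.14. \tag{9}
$$

For a randomized classifier, apply the same argument to its conditional mean given $x$. We draw $a$ uniformly and bound the expected excess risk.

*Opening examples.* Reveal the cell and label for free when an example is first touched. When the algorithm requests its $\kappa$th share of an example, say that the example is *opened*. At that point reveal $b$, then $e$, and then all the shares. This only helps the algorithm, and there are at most $\bar n$ openings.

Fewer than $\kappa$ shares are uniform and independent of $(u,v,e,b,y)$. Moreover, the uniform factor $e$ makes $y$ independent of $(u,v,b)$. Thus the observations from an unopened example are independent of $b$, and their law does not depend on $a$. Each opening is hard with conditional probability $\mu$, so the expected number of hard openings is at most $\mu\bar n$.

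*Information about one cell.* Fix a cell $u$. Stop the algorithm, and output a fixed classifier, if it would exceed either of these limits:

- $100\mu\bar n/D$ hard openings in cell $u$;
- $100T/D$ reads from the vectors $v$ in cell $u$.

In the first case, stop after $b$ is revealed and before $e$ is revealed. By Markov's inequality, the probability of stopping is at most $0.02$ on average over $u$ and $a$.

For the stopped algorithm, let $M_i$ count the hard examples in cell $u$ for which both $e$ and $v_i$ have been revealed. The two limits imply

$$
\frac1K\sum_iM_i\le Q:=100\min\left\{\frac{\mu\bar n}D,\frac T{DK}\right\}. \tag{10}
$$

Fix the coordinates of $a$ outside $u$. Let $\mathbb P_i$ be the law of the stopped transcript when $a_u=i$. Let $\mathbb P_0$ be its law when hard examples in cell $u$ instead have independent uniform labels.

The conditional laws of successive observations under $\mathbb P_0$ and $\mathbb P_i$ agree, except at a step that increases $M_i$. Such a step reveals the sign $yev_i$, which has mean $0$ under $\mathbb P_0$ and mean $\gamma$ under $\mathbb P_i$. For $\gamma\le1/2$, the chain rule gives

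$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-\gamma^2)\,\mathbb E_0M_i\le\gamma^2\,\mathbb E_0M_i.
$$

For $\gamma=1$, coupling until the first such step gives $\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\mathbb E_0M_i$. By (10), Pinsker's inequality and Jensen's inequality, we have $K^{-1}\sum_i\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le0.05$ whenever

$$
\gamma\le\min\left\{\frac12,\frac1{20\sqrt Q}\right\},
\qquad\text{or}\qquad
\gamma=1\ \text{ and }\ Q\le\frac1{20}. \tag{11}
$$

Under $\mathbb P_0$, the law of the output does not depend on $i$, so (9) applies. Passing to $\mathbb P_i$ loses at most $0.05$ on average, and removing the stopping rule loses at most $0.02$. Under (11), inequality (8) therefore gives

$$
\mathbb E\big[R(\widehat f)-R^*\big]\ge0.07\,\mu\gamma\ge\frac{\mu\gamma}{15}. \tag{12}
$$

*Choice of parameters.* For $\nu>0$, take $\mu=2\nu$ and let $\gamma$ equal the minimum in (11). Then $R^*\le\nu$, and (12) is at least

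$$
\frac1C\min\left\{\nu,\ \nu\sqrt{\frac{DK}T}+\sqrt{\frac{\nu D}{\bar n}}\right\}. \tag{13}
$$

Alternatively, take $\gamma=1$ and $\mu=D/(2000\bar n)$. Then $R^*=0$, and (12) is at least $D/(C\bar n)$.

If $D/\bar n\le\nu$, both summands in (13) are at most $\nu$, and the two bounds together prove (a). If $D/\bar n>\nu$, then $D/\bar n$ is the largest of the three terms in (a), and the second bound suffices. For (b), take $\gamma=\mu=1$ and note that $Q\le1/20$. ∎

## 4 Discussion

A computational budget does not determine a sample size through the training cost alone. For classification, the minimax price of an example is, up to logarithmic factors, the cost of running the best classifier plus its error rate times the cost of training. The same principle covers nested hierarchies and unrelated models, and it can be attained without knowing which classifier is best or how fast it runs.

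The result has limitations. We have not optimized the factor $\log^4T$, and there is no gain when the best risk is constant. The output is a randomized vote, and our procedure does not control its prediction time. Assumption A also requires a finite class on which exponential weights can be maintained, whereas [1] allows general losses and an approximate empirical risk minimizer. We do not know whether the rate (3) can be attained for all VC classes using only such a minimizer. It would also be useful to know whether the sample size (2) governs fast rates under strongly convex losses or low-noise conditions.

## Appendix A. Auxiliary results for Theorem 1

**Proof of Lemma 1.** Fix $(x,y)$ and put $p=1-q_x(y)$. We show that the vote errs with probability at most $(p-\beta)_+/(1-2\beta)$. This is trivial if $p\ge1-\beta$.

Otherwise, the correct label receives the positive score $1-p-\beta$. The wrong labels receive a total score $w\le(p-\beta)_+$. The error probability is $w/(w+1-p-\beta)$, which is increasing in $w$. It is zero if $p\le\beta$, and at most $(p-\beta)/(1-2\beta)$ if $p>\beta$. Taking expectations proves the lemma. ∎

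**Proof of Lemma 2.** Admissibility implies $c\le T$ and $J+1\le s$. Also $\lambda\ge1/T$ and $2^J<2c$. The charge of a round is at most

$$
1+c+\left(1+\frac{2k}\beta\right)\sum_{j=0}^J2^j\le1+5c+\frac{8kc}\beta\le\frac{Lc}\beta.
$$

For (4), condition on the past and on the current example. Let $p_j$ be the mass failing at level $j$, with $p_{-1}=1$. These masses are nonincreasing in $j$, and $p_J=1-q_t(f:f(x)=y)$.

*Probability of passing the tests.* The test at level $j$ finds $k$ failures with probability $\rho(p_j)$, where

$$
\rho(p)=\mathbb P\big(\operatorname{Bin}(2k/\beta,p)\ge k\big).
$$

Chernoff's bounds give

$$
\rho(p)\ge1-e^{-k/4}\ge1-T^{-3}\quad(p\ge\beta),
\qquad
\rho(p)\le e^{-k/6}\le T^{-3}\quad(p\le\beta/4).
$$

Define

$$
b_j=\prod_{l<j}\rho(p_l),\qquad \pi_j=p_jb_{j+1},\qquad z_j=\frac{\pi_jp_j}{p_j+\beta},
$$

with $\pi_{-1}=1$. A scout failing at level $j$ also fails at all earlier levels. Hence, given $\tau=j$, the probability of a full pass is $\pi_j$ and the mean of $Z_t$ is $z_j$.

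Considering separately $p_j\ge\beta/4$ and $p_j<\beta/4$ gives

$$
\pi_j\le5z_j+T^{-3}. \tag{14}
$$

If $p_J\ge\beta$, then every $p_j\ge\beta$. Since $p^2/(p+\beta)\ge p-\beta$, we obtain

$$
z_J\ge(p_J-\beta)_+-sT^{-3}\ge(p_J-\beta)_+-\lambda. \tag{15}
$$

This inequality is trivial when $p_J<\beta$.

*Expected charge.* Let $a_j$ be the mean charge for running a draw from $q_t$ at level $j$. A member that takes more than $2^{l-1}$ steps fails at level $l-1$, so

$$
a_j\le\sum_{l=0}^j2^lp_{l-1}.
$$

We may draw the outcomes of all the tests in advance, independently of the scout. The scout is run at level $j$ only if the earlier tests succeed. Its expected charge at that level is therefore at most $b_ja_j$.

The test at level $j$ is performed with probability at most $p_jb_j$. When $p_j>0$, it makes at most $k/p_j$ draws in expectation. By Wald's identity, its contribution to the expected charge is at most $kb_ja_j$. Since $b_jp_{l-1}\le\pi_{l-1}$ for $l\le j$, the expected charge at level $j$ is at most

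$$
(k+1)\sum_{l=0}^j2^l\pi_{l-1}.
$$

As $\lambda c\le1$, the full pass contributes at most

$$
c\left(\lambda\sum_{j<J}2^j\pi_j+\pi_J\right)\le\sum_{j<J}2^j\pi_j+c\pi_J.
$$

Write $w$ for the conditional mean of $W_t$. Summing over levels, and then using (14) and $c\le T$, gives

$$
\begin{aligned}
w&\le1+(k+1)s+\big(2(k+1)s+1\big)\sum_{j<J}2^j\pi_j+c\pi_J\\
&\le L\left(1+\sum_{j<J}2^jz_j+cz_J\right).
\end{aligned} \tag{16}
$$

*Conclusion.* We have $\mathbb P(\tau=J)\ge1-2\lambda c$. The conditional mean of $Z_t$ is therefore at least

$$
\lambda\sum_{j<J}2^jz_j+(1-2\lambda c)z_J
\ \ge\ \frac{\lambda w}L-\lambda+(1-3\lambda c)z_J,
$$

where we used (16). Apply $\lambda c\le\beta$ and (15), and average over the example, to obtain (4). ∎

## Appendix B. Proof of Proposition 2

Let $y$ be uniform, and reveal it for free. Under $P_0$, each $x_j$ differs from $y$ independently with probability $\nu'+\epsilon$. Under $P_i$, this probability is reduced to $\nu'$ for coordinate $i$. Let $\mathbb P_0$ and $\mathbb P_i$ be the corresponding transcript laws, and let $N_i$ count reads of coordinate $i$. Then $\sum_iN_i\le T$.

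First suppose $\nu>0$, and take $\nu'=\nu$ and $\epsilon=\min\{\nu,\frac14\sqrt{\nu K/T}\}$. The chain rule and the chi-squared bound on Bernoulli divergence give

$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{2\epsilon^2}\nu\,\mathbb E_0N_i.
$$

The average total variation distance is therefore at most $\epsilon\sqrt{T/(\nu K)}\le1/4$.

Next take $\nu'=0$ and $\epsilon=K/(4T)$. Couple the transcripts until an error in coordinate $i$ is observed. This gives $\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\epsilon\,\mathbb E_0N_i$, so the average distance is again at most $1/4$.

In either case, the average probability of choosing $f_i$ under $\mathbb P_i$ is at most $1/K+1/4\le3/4$. The expected excess risk is thus at least $\epsilon/4$ for some $i$. If $K/T\le\nu$, the first choice proves the proposition. If $K/T>\nu$, the second does. ∎

## References

[1] A. Agarwal, P. L. Bartlett and J. C. Duchi. Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129, 2012.

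[2] C. Allenberg, P. Auer, L. Györfi and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*, 2006.

[3] K. Amin, S. Kale, G. Tesauro and D. Turaga. Budgeted prediction with expert advice. *AAAI*, 2015.

[4] A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65(3), 2018.

[5] M.-F. Balcan and S. Hanneke. Robust interactive learning. *COLT*, 2012.

[6] R. Castro, F. Hellström and T. van Erven. Adaptive selective sampling for online prediction with experts. *NeurIPS*, 2023.

[7] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 12, 2011.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[9] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

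[10] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[11] R. Kleinberg, K. Leyton-Brown and B. Lucier. Efficiency through procrastination: approximately optimal algorithm configuration with runtime guarantees. *IJCAI*, 2017.

[12] T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.

[13] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

[14] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5, 2004.

[15] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.

[16] R. Pelossof and Z. Ying. The attentive perceptron. arXiv:1009.5972, 2010.

[17] E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. *NeurIPS*, 2021. arXiv:2110.14485.

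[18] Y. Seldin, P. L. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

[19] P. Viola and M. Jones. Rapid object detection using a boosted cascade of simple features. *CVPR*, 2001.
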